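# Time-varying actuation delays do not raise the minimum time headway for uniform string stability under motion feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Pagilla and Darbha found time headways that suffice for string stability when all vehicles of a platoon share one constant actuation delay of at most $\tau_0$. We determine the exact minimum headway when each double-integrator vehicle has its own delay, varying arbitrarily fast in $[0,\tau_0]$. Each vehicle receives the motion, but not the commands or plans, of $r$ predecessors, with latencies $\theta_1,\dots,\theta_r$. String stability is meant in the uniform sense: the $L^p$ gain from the leader's acceleration to the spacing errors is bounded independently of the platoon length $N$. For every $1\le p\le\infty$, this is achievable if and only if the headway $h$ is at least $h_*=\min_j(\tau_0+\theta_j)/j$. Necessity holds for all causal controllers with this information, linear or not, even if the delay is known and equal to $\tau_0$. Sufficiency is proved with a linear sampled-data law on staggered clocks, which requires a common time base. For $h<h_*$ and $p\in\{1,\infty\}$, the best possible gain is $\frac12(h_*-h)^2N+O(\sqrt N)$. For $h>h_*$, the spacing errors can also be bounded independently of $N$ when disturbances and sensor errors act on every vehicle.

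## 1. Introduction

Automatic vehicle following can raise road capacity only if vehicles travel close together without amplifying disturbances along the string. Adaptive cruise control (ACC) uses the position and velocity of the vehicle ahead. Cooperative adaptive cruise control (CACC) adds its acceleration, and CACC+ uses these data from $r$ predecessors. Under a constant time headway policy, the desired gap grows linearly with speed. The slope of this dependence, the headway $h$, largely determines capacity, so one wants its smallest string stable value.

For a first-order actuator lag, headway bounds for particular linear laws are given in [3, 4], and with communication delays in [1, 7]. Ma, Pagilla and Darbha [8] treated a pure delay that is unknown, constant, common to all vehicles and at most $\tau_0$. They proved $L^2$ string stability and internal stability, for suitable gains, when $h$ exceeds

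$$
2\tau_0\ \ (\text{ACC}),\qquad \frac{2\tau_0}{1+k_a}\ \ (\text{CACC}),\qquad \frac{4\tau_0}{(1+r)(1+rk_a)}\ \ (\text{CACC+}). \tag{1}
$$

Here $k_a$ is the acceleration feedforward gain, with $k_a<1$ for CACC and $rk_a<1$ for CACC+. These are sufficient conditions for one controller structure. Applying the CACC result to the $r$-th predecessor alone, with $k_a$ near $1$, already brings the headway near $\tau_0/r$. This leaves open whether another controller can do better, and what happens when delays differ between vehicles and change with time. The second question needs a new design: under time-varying delay, the CACC law of [8] has infinite $L^2$ gain at every headway (Section 4).

Limits that hold for whole classes of controllers are known in other settings. Middleton and Braslavsky [10] treat linear time-invariant controllers with limited communication range. Farnam and Sarlette [5] use the finite speed of information to prove an impossibility result for nonlinear discrete-time controllers under constant spacing. Our lower bound uses the same principle. Following a delayed copy of the predecessor's trajectory is the idea of the delay-based policy of Besselink and Johansson [2]. See [13] for known actuation delays, and [9] for a thought experiment on the smallest time gap along these lines. Our controller also borrows the recovery of leader information from a predecessor's command and the use of synchronized clocks [12], and the idea of waiting out a variable delay [6].

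This paper proves the following for double-integrator vehicles that receive only the motion of their predecessors. Let $\theta_j$ be the latency of the data on the $j$-th predecessor, and let

$$
h_*=\min_{1\le j\le r}\frac{\tau_0+\theta_j}{j}. \tag{2}
$$

1. If $h<h_*$, no causal controller bounds the $L^p$ gain from the leader's acceleration to the spacing errors uniformly in $N$. The best gain is of order $N$, and we find its leading constant for $p=1$ and $p=\infty$.
2. If $h\ge h_*$, one linear sampled-data law on staggered clocks bounds this gain for all $p$ and all measurable, vehicle-dependent delays in $[0,\tau_0]$. The law is internally stable. For a common constant delay, it also satisfies the frequency-domain criterion of [8] from the third follower on.
3. If $h>h_*$, this law can be tuned to keep the spacing errors uniformly bounded under disturbances and sensor errors in all vehicles. It then needs no acceleration measurement.

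Without latency, $h_*=\tau_0/r$, which is strictly below each bound in (1). The new step in the design is to hold each command for longer than $\tau_0$ and to stagger the clocks so that the hold adds no latency. A follower can then read its predecessor's command exactly and remove the feedback part of it. Errors caused by delay variation therefore stay in the vehicle where they arise, instead of accumulating down the string.

Section 2 sets up the model, and Section 3 contains the theorems. Section 4 gives an example and discusses limitations, and Section 5 concludes. Two proofs are placed in the appendices.

## 2. Preliminaries

### 2.1. Vehicle string model

The leader has index $0$ and the followers have indices $1,\dots,N$. Follower $i$ obeys

$$
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad a_i(t)=u_i\bigl(t-\tau_i(t)\bigr)+w_i(t). \tag{3}
$$

The delay $\tau_i:\mathbb R\to[0,\tau_0]$, with $\tau_0>0$, is an unknown measurable function. The disturbance $w_i$ is zero unless stated otherwise. The leader's acceleration $a_0$ is an external input. For a standstill distance $d$ and a headway $h\ge0$, the spacing error is

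$$
\delta_i=x_i-x_{i-1}+d+hv_i .
$$

Except in Theorem 3.5, the platoon is in *uniform motion* for $t<0$: the speed is constant, and all commands, disturbances and spacing errors are zero. The *motion* of vehicle $i$ means the triple $(x_i,v_i,a_i)$.

### 2.2. Definitions and background results

**Definition 2.1.** Fix $r\ge1$ and $\theta_1,\dots,\theta_r\ge0$. A controller is *admissible* if the closed loop is well posed and each $u_i(t)$ is a function of

- the time $t$;
- the motion of vehicle $i-j$ up to time $t-\theta_j$, for $1\le j\le\min(i,r)$;
- the motions of the vehicles $l\ge i$ up to time $t$.

The function may be nonlinear, may have memory, and may depend on $i$ and $N$.

As in [8], commands and planned trajectories are not transmitted. The controllers we construct use no data from vehicles behind.

**Definition 2.2.** The *$L^p$ gain* of a controller is the least $\gamma\in[0,\infty]$ such that

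$$
\max_{1\le i\le N}\|\delta_i\|_p\le\gamma\|a_0\|_p
$$

for all $a_0\in L^p[0,\infty)$ and all delay functions. Let $\Gamma_{N,p}(h)$ be the infimum of this gain over admissible controllers. The platoon *can be made uniformly $L^p$ string stable* if $\sup_N\Gamma_{N,p}(h)<\infty$.

Length-independent bounds of this kind are a standard notion of string stability; compare [11]. The criterion of [8] is $\hat\delta_i=H\hat\delta_{i-1}$ with $\|H\|_\infty\le1$, where hats denote Laplace transforms. For an internally stable CACC law and a common constant delay, it gives $\|\delta_i\|_2\le\|\delta_1\|_2\le C\|a_0\|_2$. It thus implies the uniform bound for that delay.

Throughout, $C$ denotes a constant that may depend on $\tau_0,r,\theta_j,h$ and the design parameters. It never depends on $i$, $N$, $p$, the delay functions or the inputs. For sequences, $\|\cdot\|_p$ is the $\ell^p$ norm.

Choose a period $T>\tau_0$ and a number $b>0$, and define gains by

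$$
bT\le1,\qquad 12\,b\tau_0<1,\qquad k_p=b^2,\qquad k_v=2b-\tfrac12b^2T. \tag{4}
$$

Let $(Su)[k]=u[k-1]$ and $\nabla=1-S$. On functions of time, $D_c$ denotes the delay by $c$, and $S$ acts as $D_T$. For $B=\sum_l b_lS^l$, put $\|B\|=\sum_l|b_l|$. This bounds the norm of $B$ on every $\ell^p$ and $L^p$.

A *loop* on the clock $t_k=t_0+kT$ is a triple $(x,u,f)$, vanishing in the far past, such that

$$
\ddot x(t)=u(t)+f(t),\qquad u(t)=u[k]\ \text{ for } t\in[t_k,t_{k+1}).
$$

We call $f$ its *mismatch*, and we call

$$
y[k]=u[k]+k_v\dot x(t_k)+k_px(t_k)
$$

its *set-point*. Loops on the same clock can be added and subtracted. If $B$ is a polynomial in $S$, then $(D_cBx,\,Bu,\,D_cBf)$ is a loop on the clock $t_k+c$, with set-point $By$.

**Lemma 2.3.** Under (4), every loop satisfies the following for $1\le p\le\infty$.

(a) $\|x\|_p+\|\dot x\|_p\le C(\|y\|_p+\|f\|_p)$.

(b) $\|\nabla^2y\|_p\le C(\|u\|_p+\|f\|_p)$.

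(c) If $f(t)=u(t-\tau(t))-u(t)+w(t)$ with $0\le\tau(t)\le\tau_0$, then

$$
\|\nabla u\|_p+\|f\|_p\le C(\|\nabla^3y\|_p+\|w\|_p),\qquad
\|\ddot x\|_p\le C(\|\nabla^2y\|_p+\|w\|_p).
$$

The proof is in Appendix A.

## 3. Main Results

**Theorem 3.1.** Let $1\le p\le\infty$. The platoon (3) can be made uniformly $L^p$ string stable by admissible controllers if and only if $h\ge h_*$. For $0\le h<h_*$ and all $N\ge1$,

$$
c_p(h_*-h)^2N\ \le\ \Gamma_{N,p}(h)\ \le\ \tfrac12(h_*-h)^2N+C\sqrt N, \tag{5}
$$

where $c_1=c_\infty=\frac12$, and $c_p=\frac12(2p+1)^{-1/p}\ge\frac16$ for $1<p<\infty$.

This follows from Theorems 3.2, 3.3 and 3.6 below.

### 3.1. A lower bound for all admissible controllers

**Theorem 3.2.** Let $0\le h<h_*$, and let every delay be constant and equal to $\tau_0$. If an admissible controller satisfies $\max_i\|\delta_i\|_p\le\gamma\|a_0\|_p$ for all $a_0$, then $\gamma\ge c_p(h_*-h)^2N$.

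*Proof.* Assume $\gamma<\infty$. We compare a run with $a_0=0$, in which all $\delta_i$ must vanish, with a run with some $a_0\ge0$.

We claim that for every integer $m\ge0$, vehicle $i$ has the same motion in both runs for $t<\min(ih_*,m\tau_0)$. This is clear if $m=0$ or $i=0$. Suppose it holds for $m$, and let $i\ge1$ and $t<\min(ih_*,(m+1)\tau_0)$. The value $a_i(t)=u_i(t-\tau_0)$ depends on vehicle $i-j$ only up to time

$$
t-\tau_0-\theta_j<\min\bigl((i-j)h_*,\,m\tau_0\bigr),
$$

where we used $\tau_0+\theta_j\ge jh_*$. It depends on a vehicle $l\ge i$ only up to time $t-\tau_0<\min(lh_*,m\tau_0)$. So $a_i(t)$ is the same in both runs, and integration proves the claim.

Let $\xi_i$ be the difference between the positions of vehicle $i$ in the two runs. By the claim, $\xi_N(t)=0$ for $t\le Nh_*$. The errors of the second run are $\delta_i=\xi_i+h\dot\xi_i-\xi_{i-1}$. Let $L$ be convolution with $h^{-1}e^{-t/h}\mathbf 1_{t\ge0}$, or the identity if $h=0$. Then $\xi_i=L(\xi_{i-1}+\delta_i)$, and so

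$$
\xi_N=L^N\xi_0+\sum_{i=1}^NL^{N-i+1}\delta_i. \tag{6}
$$

The function $\xi_0$ is nonnegative and convex, and $L^N$ averages over delays of mean $Nh$. Jensen's inequality gives $(L^N\xi_0)(t)\ge\xi_0(t-Nh)$. Put $\Lambda=N(h_*-h)$ and take norms in (6) over $[Nh,Nh_*]$, where $\xi_N$ vanishes. Since $L$ is a contraction on $L^p$,

$$
\|\xi_0\|_{L^p[0,\Lambda]}\le\sum_{i=1}^N\|\delta_i\|_p\le N\gamma\|a_0\|_p .
$$

For $p>1$, take $a_0=\mathbf 1_{[0,\Lambda]}$. Then $\xi_0=t^2/2$ on $[0,\Lambda]$, and $N\gamma\ge c_p\Lambda^2$. For $p=1$, take $a_0=\mathbf 1_{[0,\eta]}$ with $0<\eta<\Lambda$. Then $\xi_0(t)\ge\eta(t-\eta)_+$, so $N\gamma\ge(\Lambda-\eta)^2/2$. Letting $\eta\to0$ finishes the proof. ∎

The test inputs can be multiplied by any positive constant, so the obstruction appears in arbitrarily small maneuvers. If the headways differ between vehicles, the same proof applies with $h$ equal to their mean.

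### 3.2. Control input with staggered clocks

A vehicle may ignore data. We may therefore decrease $r$ until the minimum in (2) is attained at $j=r$, so that $rh_*=\tau_0+\theta_r$. Choose a clock offset $\sigma$ and a period $T$ with

$$
\sigma\ge h_*,\qquad \rho:=r\sigma-\theta_r\ \ (\ge\tau_0),\qquad T>\rho+\max_j\theta_j, \tag{7}
$$

and choose the gains by (4). Follower $i$ updates its command at the times

$$
t_{i,k}=kT+i\sigma
$$

and holds the value $u_i[k]$ until $t_{i,k+1}$. For $i\ge0$, put

$$
z_i[k]=k_vv_i(t_{i,k})+k_p\bigl(x_i(t_{i,k})+id\bigr),\qquad y_i=u_i+z_i .
$$

The leader has no command, so we assign it a fictitious one. With $v_0[k]=v_0(kT)$, set

$$
u_0=T^{-1}S\nabla v_0-\nabla^2z_0,\qquad\text{so that}\qquad y_0=T^{-1}S\nabla v_0+(2S-S^2)z_0 .
$$

Thus $y_0[k]$ depends on the leader's motion only up to time $(k-1)T$.

**Reading a command.** For any delay function, $a_i(t)=u_i[k]+w_i(t)$ on $[t_{i,k}+\tau_0,\,t_{i,k+1})$. For $i\ge1$ define the reading

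$$
u_i^\circ[k]=
\begin{cases}
a_i(t_{i,k}+\tau_0), & \rho=\tau_0,\\[1mm]
\dfrac{v_i(t_{i,k}+\rho)-v_i(t_{i,k}+\tau_0)}{\rho-\tau_0}, & \rho>\tau_0 .
\end{cases}
$$

Put $y_i^\circ=u_i^\circ+z_i$ and $y_0^\circ=y_0$. If $w_i=0$, then $y_i^\circ=y_i$ exactly.

For $i-j\ge1$, the data that determine $y_{i-j}^\circ[k]$ reach vehicle $i$ by time $t_{i,k}-j\sigma+\rho+\theta_j$. By (7), this time equals $t_{i,k}$ when $j=r$, and it is before $t_{i,k+1}$ for every $j$. The value $y_0[k]$ reaches each vehicle $i\le r$ before time $kT$. Write $m=\min(i,r)$. It follows that at time $t_{i,k}$, vehicle $i$ knows $y^\circ_{i-m}[k]$, as well as $y^\circ_{i-j}[k']$ for all $j\le m$ and $k'<k$.

**The law.** Let $h\ge h_*$, and choose the parameters so that

$$
h=\sigma+qT,\qquad 0\le q<1. \tag{8}
$$

The choice $\sigma=h$, $q=0$ is always available. The control input is

$$
u_i=(1-q)^my^\circ_{i-m}+q\sum_{j=1}^m(1-q)^{j-1}Sy^\circ_{i-j}-z_i+\nu_i . \tag{9}
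$$

The sequence $\nu_i$ collects the effect of additive sensor errors and is zero unless stated otherwise. By the preceding paragraph, (9) is admissible. Its weights sum to one, so positions enter only through differences. For $h=h_*$ and $i>r$, the law at $t=t_{i,k}$ is

$$
u_i[k]=a_{i-r}(t-\theta_r)-k_v\bigl(v_i(t)-v_{i-r}(t-rh)\bigr)-k_p\bigl(x_i(t)-x_{i-r}(t-rh)+rd\bigr).
$$

**Set-point propagation.** Put $F=1-q+qS$ and $\tilde y_i=y_i-Fy_{i-1}$. A telescoping sum shows that (9) is equivalent to

$$
\sum_{j=0}^{m-1}(1-q)^j\,\tilde y_{i-j}=n_i, \tag{10}
$$

where $n_i$ is $\nu_i$ plus a convex combination of the reading errors $u^\circ_{i-j}-u_{i-j}$ and their shifts. The leader's reading error is zero.

In uniform motion at speed $\bar v$,

$$
y_i[k]=\text{const}+k_p\bar v\bigl(kT+i(\sigma-h)\bigr), \tag{11}
$$

with a constant independent of $i$ and $k$. By (8), this gives $\tilde y_i=0$, so uniform motion is a solution at every speed. From now on we subtract it from all signals. Then $\delta_i=x_i+h\dot x_i-x_{i-1}$, and vehicle $i$ is a loop on the clock $t_{i,k}$, with set-point $y_i$ and mismatch $f_i=a_i-u_i(\cdot)$. For $i\ge1$, the mismatch has the form required in Lemma 2.3(c).

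Each $u_0[k]$ is an integral of $a_0$ over two periods against a fixed bounded weight. Together with Lemma 2.3(b), this gives

$$
\|u_0\|_p+\|f_0\|_p+\|\nabla^2y_0\|_p\le C\|a_0\|_p . \tag{12}
$$

#### 3.2.1. String stability analysis

**Theorem 3.3.** Let $h\ge h_*$ and $w_i=\nu_i=0$. Use the law (9) with parameters satisfying (4), (7) and (8).

(a) For all measurable delays $\tau_i:\mathbb R\to[0,\tau_0]$, all $i\ge1$ and all $1\le p\le\infty$,

$$
\|\delta_i\|_p+\|a_i\|_p\le C\|a_0\|_p .
$$

(b) If all delays equal one constant $\tau\in[0,\tau_0]$, then for $i\ge3$,

$$
\hat\delta_i(s)=H(s)\hat\delta_{i-1}(s),\qquad H(s)=e^{-\sigma s}\bigl(1-q+qe^{-Ts}\bigr).
$$

In particular, $\|H\|_\infty=1$ and $\|\delta_i\|_p\le\|\delta_{i-1}\|_p$ for $i\ge3$ and every $p$.

*Proof.* Let $\mathcal H=D_\sigma F$. This operator averages over a random delay $\Theta$ that equals $\sigma$ with probability $1-q$ and $\sigma+T$ with probability $q$. By (8), $\mathbb E\Theta=h$.

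The function $g_i=x_i-\mathcal Hx_{i-1}$ is the position of a loop on the clock $t_{i,k}$, with set-point $\tilde y_i$ and mismatch $f_i-\mathcal Hf_{i-1}$. Since $x_{i-1}=t_+*a_{i-1}$,

$$
\delta_i=g_i+h\dot g_i+K*a_{i-1},\qquad
K(t)=\mathbb E\bigl[(t-\Theta)_++h\mathbf 1_{t\ge\Theta}\bigr]-t_+ .
$$

Because $\mathbb E\Theta=h$, the kernel $K$ is bounded and supported in $[0,\sigma+T]$. Lemma 2.3(a) yields

$$
\|\delta_i\|_p\le C\bigl(\|\tilde y_i\|_p+\|f_i\|_p+\|f_{i-1}\|_p\bigr)+\|K*a_{i-1}\|_p . \tag{13}
$$

So far we have not used $w_i=\nu_i=0$. Under that assumption $n_i=0$, so (10) gives $\tilde y_i=0$ by induction on $i$. Hence $y_i=F^iy_0$. Since $\|F\|=1$, (12) gives $\|\nabla^2y_i\|_p\le C\|a_0\|_p$, with $C$ independent of $i$. Lemma 2.3(c) then gives $\|f_i\|_p+\|a_i\|_p\le C\|a_0\|_p$. Substituting in (13) proves (a).

For (b), let $i\ge2$. The loop with position $g_i$ has zero set-point. With $\tilde u$ denoting its command, its mismatch is $\tilde u(t-\tau)-\tilde u(t)$. Lemma 2.3(c) shows that $g_i=0$. Thus $x_i=\mathcal Hx_{i-1}$ for $i\ge2$, and so $\delta_i=\mathcal H\delta_{i-1}$ for $i\ge3$. The operator $\mathcal H$ has transfer function $H$ and is a contraction on every $L^p$. ∎

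Theorem 3.3 relies on exact readings. The next theorem shows that any positive margin in the headway prevents reading errors from accumulating in the spacing.

**Theorem 3.4.** Let $h>h_*$. The parameters can be chosen to satisfy (4), (7), (8) and

$$
\sigma>h_*,\qquad q(1-q)T^2=h^2. \tag{14}
$$

The law (9) then uses only positions and velocities. With $W=\max_j(\|w_j\|_p+\|\nu_j\|_p)$, it satisfies

$$
\|\delta_i\|_p\le C\bigl(\|a_0\|_p+W\bigr),\qquad
\|a_i\|_p\le C\bigl(\|a_0\|_p+W\log(i+1)\bigr)
$$

for all measurable delays in $[0,\tau_0]$, all $i\ge1$ and all $1\le p\le\infty$.

*Proof.* For $0<\eta<h-h_*$, put $\sigma=h-\eta$, $T=\eta+h^2/\eta$ and $q=\eta/T$. Then (8) and (14) hold, and (7) holds for small $\eta$. Choose $b$ by (4).

*Step 1: the errors $\tilde y_i$.* Since $\rho>\tau_0$, each reading error is the mean of some $w_j$ over an interval of length $\rho-\tau_0$. Hence $\|n_i\|_p\le CW$. Set $\tilde y_i=n_i=0$ for $i\le0$. Subtracting $1-q$ times equation (10) for $i-1$ from equation (10) for $i$ gives

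$$
\tilde y_i=(1-q)^r\tilde y_{i-r}+n_i-(1-q)n_{i-1}.
$$

As $q>0$, it follows that $\|\tilde y_i\|_p\le CW$.

*Step 2: smoothing.* The coefficients of $F^n$ form a binomial distribution with $0<q<1$. They are unimodal, so $\|\nabla F^n\|$ is twice the largest coefficient. By Stirling's formula, this is at most $C(n+1)^{-1/2}$. Splitting $F^n$ into two or three nearly equal powers gives

$$
\|\nabla^2F^n\|\le C(n+1)^{-1},\qquad \|\nabla^3F^n\|\le C(n+1)^{-3/2}.
$$

Now $y_i=F^iy_0+\sum_{j=1}^iF^{i-j}\tilde y_j$. By (12) and Step 1,

$$
\|\nabla^3y_i\|_p\le C(\|a_0\|_p+W),\qquad
\|\nabla^2y_i\|_p\le C\bigl(\|a_0\|_p+W\log(i+1)\bigr).
$$

Lemma 2.3(c) gives the bound on $a_i$. Together with (12), it also gives

$$
\|\nabla u_i\|_p+\|f_i\|_p\le C(\|a_0\|_p+W)\qquad(i\ge0). \tag{15}
$$

*Step 3: the last term of (13).* The Laplace transform of $K$ is $((1+hs)H(s)-1)/s^2$. Letting $s\to0$ and using (14), we get

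$$
\int K=\tfrac12\mathbb E\Theta^2-h^2=\tfrac12\bigl(q(1-q)T^2-h^2\bigr)=0 .
$$

Therefore

$$
(K*a_{i-1})(t)=(K*f_{i-1})(t)+\int_0^{\sigma+T}K(s)\bigl(u_{i-1}(t-s)-u_{i-1}(t)\bigr)\,ds .
$$

The difference under the integral is a sum of at most $\lceil1+\sigma/T\rceil$ of the most recent values of $-\nabla u_{i-1}$. Hence

$$
\|K*a_{i-1}\|_p\le C\bigl(\|f_{i-1}\|_p+\|\nabla u_{i-1}\|_p\bigr).
$$

Combining this with (13), (15) and Step 1 proves the bound on $\delta_i$. ∎

#### 3.2.2. Internal stability analysis

**Theorem 3.5.** Assume (4), (7) and (8). Start the law (9) from arbitrary positions, velocities, past commands and stored readings, with $a_0=w_i=\nu_i=0$ from then on. For all measurable delays in $[0,\tau_0]$, the quantities $\delta_i$, $v_i-v_0$ and $a_i$ tend to zero exponentially. The exponent does not depend on $i$, $N$ or the delays.

*Proof.* See Appendix B. ∎

### 3.3. Headways below the minimum

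**Theorem 3.6.** Let $0\le h<h_*$. For each $N$ there is an admissible linear controller such that, for all measurable delays in $[0,\tau_0]$ and all $1\le p\le\infty$,

$$
\max_{1\le i\le N}\|\delta_i\|_p\le\Bigl(\tfrac12(h_*-h)^2N+C\sqrt N\Bigr)\|a_0\|_p .
$$

*Proof.* Keep the clocks and readings of Section 3.2, with $\sigma=h_*$ and with $T$ and $b$ independent of $N$. Each vehicle will extrapolate the leader's set-point to make up for the missing headway.

*Step 1: the controller.* For $0\le i\le N$, put

$$
\kappa=h_*-h,\qquad M=N+\sqrt N,\qquad \beta_i=\frac{i}{M-i}\le\sqrt N,\qquad \ell_i=(M-i)\kappa .
$$

Write $\ell_i=(l+\phi)T$ with an integer $l\ge0$ and $0\le\phi<1$, and define

$$
J_i=(1-\phi)S^l+\phi S^{l+1},\qquad B_i=1+\beta_i-\beta_iJ_i .
$$

Then $B_0=1$ and $\|B_i\|\le3\sqrt N$. Since $\|J_i\|=1$ and $\beta_i/(1+\beta_i)<1$, the Neumann series shows that $B_i$ has a causal inverse with exponentially decaying coefficients. With $m=\min(i,r)$, use the admissible law

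$$
u_i=B_iB_{i-m}^{-1}\,y^\circ_{i-m}-z_i .
$$

On affine sequences, $B_i$ acts as a time advance by $\beta_i\ell_i=i\kappa$. By (11), uniform motion is again a solution, and we subtract it. The readings are exact, so $y_i=B_iy_0$ by induction.

*Step 2: reduction to a convolution.* Write $\approx$ for equality up to an error of $L^p$ norm at most $C\sqrt N\|a_0\|_p$. By (12) and Lemma 2.3(c), $f_i\approx0$.

Put $G_i=D_{i\sigma}B_i$. Then $x_i-G_ix_0$ is the position of a loop with zero set-point and mismatch $f_i-G_if_0\approx0$. Lemma 2.3(a) gives $x_i\approx G_ix_0$ and $\dot x_i\approx G_i\dot x_0$. Taylor's formula, whose remainder has norm at most $\frac12h^2\|G_ia_0\|_p$, now gives

$$
\delta_i(t)\approx(G_ix_0)(t+h)-(G_{i-1}x_0)(t).
$$

The error of linear interpolation satisfies $\|J_ix_0-D_{\ell_i}x_0\|_p\le\frac18T^2\|a_0\|_p$. Also $i\sigma=ih+i\kappa$ and $i\sigma+\ell_i=ih+M\kappa$. Hence $G_ix_0\approx D_{ih}\psi_i$, where

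$$
\psi_i(t)=(1+\beta_i)\,x_0(t-i\kappa)-\beta_i\,x_0(t-M\kappa).
$$

It follows that $\delta_i\approx D_{(i-1)h}(\psi_i-\psi_{i-1})$.

*Step 3: the kernel.* We have $\psi_i=x_0-E_i*a_0$, with

$$
E_i(t)=t_+-(1+\beta_i)(t-i\kappa)_++\beta_i(t-M\kappa)_+
=\max\bigl\{0,\ \min\{t,\ \beta_i(M\kappa-t)\}\bigr\}.
$$

The graph of $E_i$ is a triangle with base $[0,M\kappa]$ and height $i\kappa$. Since $\beta_i$ increases with $i$, we have $E_i\ge E_{i-1}$. Comparing areas gives $\|E_i-E_{i-1}\|_1=\frac12M\kappa^2$. By Young's inequality,

$$
\|\delta_i\|_p\le\bigl(\tfrac12M\kappa^2+C\sqrt N\bigr)\|a_0\|_p .
$$

Substituting $M=N+\sqrt N$ completes the proof. ∎

## 4. Numerical Example and Discussion

### 4.1. Comparison with the bounds (1)

The table uses the parameters of the example in [8], with $\tau_0=0.5$ s and no latency. All values are computed from the formulas.

| Information | Bound (1), common constant delay | $h_*$, arbitrary time-varying delays |
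|---|---|---|
| ACC | $1$ s | $0.5$ s |
| CACC ($k_a=0.5$ in (1)) | $0.667$ s | $0.5$ s |
| CACC+, $r=3$ ($k_a=0.2$ in (1)) | $0.3125$ s | $0.167$ s |

For ACC, which has no acceleration measurement, our construction covers every $h>h_*$. In the other two cases it also covers $h=h_*$.

For $r=3$ and $h=1/6$ s, one may take $\sigma=h$, $q=0$, $T=0.6$ s and $b=0.15\ \mathrm s^{-1}$. This gives $k_p=0.0225\ \mathrm s^{-2}$ and $k_v\approx0.293\ \mathrm s^{-1}$. For $h=0.2$ s, Theorem 3.4 applies with $\sigma=0.175$ s, $T=1.625$ s, $q=1/65$ and the same $b$.

If the first predecessor is sensed on board and the others are received with latency $\theta$, then $h_*=\min\{\tau_0,(\tau_0+\theta)/r\}$. Looking further ahead thus lowers the minimum headway exactly when $\theta<(r-1)\tau_0$.

### 4.2. The continuous CACC law under time-varying delay

Consider the law $u_1=k_aa_0-k_v(v_1-v_0)-k_p\delta_1$ of [8], with any gains and $k_a>0$. Let $a_0=\mathbf 1_{[0,\eta]}$, and let $\tau_1(t)=t$ on $[0,\tau_0]$. On that interval $a_1(t)=u_1(0)=k_a$, so

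$$
\delta_1(t)\ge k_a\bigl(\tfrac12t^2+ht\bigr)-\eta t .
$$

As $\eta\to0$, the norm $\|\delta_1\|_p$ stays bounded away from zero, while $\|a_0\|_p\to0$ for $p<\infty$. The $L^p$ gain of this law is therefore infinite for every finite $p$ and every headway.

### 4.3. Scope

The gain bounds use only two properties of the undisturbed actuator. During the first $\tau_0$ seconds after an update, $|a_i(t)-u_i[k]|\le|\nabla u_i[k]|$. For the rest of the period, $a_i(t)=u_i[k]$. The bounds therefore hold for any actuator that completes a step within $\tau_0$ without leaving the range of the step, including distributed delays. They also cover variable latency and retransmitted packets, provided the data are time-stamped and arrive within $\theta_j$.

The results have the following limits.

- The construction assumes exact clock offsets and commonly known gains.
- For unequal or time-varying delays, we prove a length-independent bound. We do not prove that each error is smaller than the one before it.
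- The constants are not optimized and may be large. In Theorem 3.4, the period $T$ grows without bound as $h$ decreases to $h_*$, and no claim is made about disturbances at $h=h_*$.
- The leading constant in (5) is identified only for $p=1$ and $p=\infty$.

## 5. Conclusion

For double-integrator vehicles that receive only the motion of $r$ predecessors, the minimum headway for uniform $L^p$ string stability is $\min_j(\tau_0+\theta_j)/j$. With a common time base, this value is the same for a known constant delay $\tau_0$ as for unknown, vehicle-dependent delays that vary arbitrarily in $[0,\tau_0]$. A linear sampled-data law attains it, and below it the best gain grows linearly with the platoon length. It remains open whether the same value can be reached without coordinated clocks.

## Appendix A. Proof of Lemma 2.3

Put $\varepsilon=bT\in(0,1]$ and $\lambda=1-\varepsilon$. Write $I_k=[t_k,t_{k+1})$, $x[k]=x(t_k)$ and $v[k]=\dot x(t_k)$, and define

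$$
P[k]=\int_{I_k}f,\qquad Q[k]=\int_{I_k}(t_{k+1}-t)f(t)\,dt,\qquad \Phi[k]=\int_{I_k}|f| .
$$

Then $|P|\le\Phi$ and $|Q|\le T\Phi$. Hölder's inequality gives $\|\Phi\|_p\le\max(1,T)\|f\|_p$. Integrating over one period gives

$$
\nabla v=S(Tu+P),\qquad \nabla x=S\bigl(Tv+\tfrac12T^2u+Q\bigr). \tag{16}
$$

*Part (a).* Substitute $u=y-k_vv-k_px$ in (16). The pair $(x[k],v[k])$ then obeys a linear recursion driven by $y$, $P$ and $Q$, with matrix

$$
\begin{pmatrix}1-\frac12k_pT^2 & T-\frac12k_vT^2\\ -k_pT & 1-k_vT\end{pmatrix}.
$$

By (4), $k_pT^2=\varepsilon^2$ and $k_vT=2\varepsilon-\varepsilon^2/2$. So the trace is $2\lambda$ and the determinant is $\lambda^2$, and both eigenvalues equal $\lambda\in[0,1)$. The powers of the matrix are summable. Hence the sequences $x[\cdot]$, $v[\cdot]$ and $u$ have $\ell^p$ norm at most $C(\|y\|_p+\|f\|_p)$. For $t\in I_k$,

$$
|x(t)|+|\dot x(t)|\le C\bigl(|x[k]|+|v[k]|+|u[k]|+\Phi[k]\bigr),
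$$

which proves (a).

*Part (b).* From (16),

$$
\nabla^2v=TS\nabla u+S\nabla P,\qquad
\nabla^2x=\tfrac12T^2S(1+S)u+TS^2P+S\nabla Q .
$$

Insert these in $\nabla^2y=\nabla^2u+k_v\nabla^2v+k_p\nabla^2x$. The coefficient of $u$ is

$$
(1-S)^2+k_vT(S-S^2)+\tfrac12k_pT^2(S+S^2)=(1-\lambda S)^2 .
$$

Therefore

$$
\nabla^2y=(1-\lambda S)^2u+S\nabla(k_vP+k_pQ)+k_pTS^2P, \tag{17}
$$

which proves (b).

*Part (c).* Let $R=(1-\lambda S)^{-1}$. Then $\|R\|=1/\varepsilon$. Also $\nabla R=1-\varepsilon SR$, so $\|\nabla R\|\le2$. Applying $\nabla R^2$ to (17) gives

$$
\nabla u=R^2\nabla^3y-S(\nabla R)^2(k_vP+k_pQ)-k_pTS^2R(\nabla R)P . \tag{18}
$$

Since $T>\tau_0$, for $t\in I_k$ the delayed command is either $u[k]$ or $u[k-1]$. It equals $u[k]$ once $t\ge t_k+\tau_0$. Hence

$$
|f(t)|\le|\nabla u[k]|\,\mathbf 1_{[t_k,\,t_k+\tau_0)}(t)+|w(t)|,\qquad
\Phi[k]\le\tau_0|\nabla u[k]|+\int_{I_k}|w| . \tag{19}
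$$

The last two terms of (18) together have norm at most $\|\Phi\|_p$ times

$$
4(k_v+k_pT)+\frac{2k_pT}{\varepsilon}=10b+2b^2T\le12b .
$$

All operators in (18) are causal, so this estimate also holds for the norms $\|\cdot\|_{p,n}$ taken over $k\le n$. These norms are finite because the sequences vanish in the far past. Thus

$$
\|\nabla u\|_{p,n}\le\varepsilon^{-2}\|\nabla^3y\|_p+12b\tau_0\|\nabla u\|_{p,n}+C\|w\|_p .
$$

Since $12b\tau_0<1$, we can absorb the middle term and let $n\to\infty$. With (19), this proves the first inequality of (c).

Finally, (17) gives $\|u\|_p\le C(\|\nabla^2y\|_p+\|f\|_p)$. The second inequality of (c) follows from the first, because $\ddot x=u+f$ and $\|\nabla^3y\|_p\le2\|\nabla^2y\|_p$. ∎

## Appendix B. Proof of Theorem 3.5

Subtract the uniform motion determined by the leader's trajectory, so that $x_0=0$ after the start. Extend each follower's position backward in time to a function with bounded second derivative that vanishes in the far past. Extend its commands backward by zero, and extend its delay function arbitrarily within $[0,\tau_0]$. Each follower is then a loop as in Lemma 2.3(c), with a disturbance $w_i$ that is bounded and compactly supported.

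For large $k$, we have $y_0[k]=0$ and all readings are exact. Equation (9) then expresses $y_i[k]$ through finitely many values $y_{i-j}[k]$ and $y_{i-j}[k-1]$ with $j\ge1$. By induction on $i$, every $y_i$ has finite support.

Now repeat Appendix A with the weighted norms $\sup_te^{\alpha t}|\cdot|$ and $\sup_ke^{\alpha t_k}|\cdot|$, where $\alpha>0$ and $\lambda e^{\alpha T}<1$. In these norms,

$$
\|S\|=e^{\alpha T},\qquad \|R\|\le\frac1{1-\lambda e^{\alpha T}},\qquad
\|\nabla R\|\le1+\frac{\varepsilon e^{\alpha T}}{1-\lambda e^{\alpha T}} .
$$

As $\alpha\to0$, these bounds tend to $1$, $1/\varepsilon$ and $2$. The inequality $12b\tau_0<1$ is strict, so the absorption step remains valid for some $\alpha>0$ that depends only on $b$, $T$ and $\tau_0$. The weighted powers of the matrix in part (a) are summable because $\lambda e^{\alpha T}<1$. Parts (a) and (c) of Lemma 2.3 therefore hold in the weighted norms.

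Both $y_i$ and $w_i$ have finite weighted norm. Hence $x_i$, $\dot x_i$ and $a_i$ are $O(e^{-\alpha t})$, and so is $\delta_i=x_i+h\dot x_i-x_{i-1}$. ∎
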